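# On Adaptive Pattern Mining in Graph Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mining algorithm usually chooses its next pattern after seeing the estimates for earlier ones. We study how large the summary of a graph stream must be in order to support this. The graphs are drawn on $N$ nodes, and each has at most $\Delta$ nodes and maximum degree at most $b$. A miner, whose strategy may depend on the stream, submits $Q$ patterns of at most $m$ nodes. Let $\kappa=\min\{m,\sqrt Q,\sqrt\Delta\}$.

We construct a one-pass summary of $\tilde O(b+\kappa)$ bits per node which estimates the affinities of these patterns, and the edge densities of those with non-negligible affinity. Time and memory used at query time are not charged. We also show that for every $\eta>0$ there is a constant error at which every summary needs $\Omega(b+\kappa^{1-\eta})$ bits per node. If answers must be computed in polynomial time, the term $\sqrt\Delta$ drops out of both bounds. This last lower bound assumes local pseudorandom generators of polynomial stretch and $N\le\Delta^{O(1)}$.

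## 1. INTRODUCTION

Many network applications produce a long sequence of small graphs over a very large set of nodes. Aggarwal, Li, Yu and Jin [1] proposed to mine such a stream for node sets with high *affinity* (multiway Jaccard similarity) and high *edge density*, and to do so from a min-hash summary. Their error bounds concern a pattern which is fixed before the hash values are drawn. Summaries are often used differently. **(a)** A greedy algorithm extends the pattern with the best estimate. **(b)** A local search exchanges nodes as long as the estimate improves. **(c)** An analyst studies one report before asking for the next.

In each case the patterns depend on the random choices in the summary. One remedy is to make the summary correct on all patterns at once, but its size then grows linearly with the pattern size [19]. An actual miner inspects very few of the possible patterns. It is therefore natural to ask how large a summary must be in order to be correct on the patterns which are inspected.

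We answer this question up to logarithmic factors and an arbitrarily small loss in the exponent. The table shows the number of bits per node for affinity estimation. Edge densities add a term $b$.

| Patterns | Bits per node | Source |
|---|---|---|
| $Q$ patterns fixed in advance | $1$ | [1] |
| $Q$ adaptive patterns | $\min\{m,\sqrt Q,\sqrt\Delta\}$ | Theorems 1 and 2 |
| $Q$ adaptive patterns, polynomial-time answers | $\min\{m,\sqrt Q\}$ | Theorems 1 and 3 |
| All patterns | $m$ | union bound and [19] |

Our lower bounds hold for arbitrary summaries, even those which only distinguish affinity zero from affinity at least $\theta$. The constant $\theta$ depends on the loss allowed in the exponent, and the miner may depend on the stream. The lower bound in the second row is unconditional. The one in the third row needs Assumption 1 and $N\le\Delta^{O(1)}$.

Under these conditions, min-hash is nearly optimal among efficient methods, and $m^2$ adaptive patterns cost nearly as much as all patterns. With unrestricted time and memory for answering, the cost stops growing at $\sqrt\Delta$, however massive the node domain is. For frequent itemsets over $N$ items and polynomially many queries, the optimal exponent of $N$ tends to $3/2$ as the error decreases. For polynomial-time answers it tends to $2$, under Assumption 1.

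Earlier work is reviewed next. Section 2 sets up the model, section 3 constructs the summary, and section 4 proves the lower bounds. Section 5 concludes.

### 1.1 Related Work

Min-hash was used to find correlated pairs in [5], and was extended to dense patterns in [1]. Liberty, Mitzenmacher, Thaler and Ullman [19] showed that sampling is essentially optimal for itemset frequencies, both for one fixed itemset and for all itemsets. A short proof of a special case appears in [4]. These results leave open the adaptive case, which lies between the two.

Adaptive statistical queries can be answered with differential privacy [3]. Applied directly to the rows of a min-hash table, these methods give $\tilde O(\min\{\sqrt Q,\sqrt N\})$ rows. Our algorithmic contribution is to replace $\sqrt N$ by $\sqrt\Delta$. We build on private multiplicative weights [14], and on the idea of charging a record only for the informative tests in which it takes part [6, 18]. That idea was applied in [7] to cardinality sketches whose keys occur in few queries. We enforce a bound of this kind for every query sequence, by separating records according to their past use. A related halving argument is used in [11] for the private release of a fixed query set with relative error.

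Lower bounds for adaptive sampling [15, 21] combine fingerprinting codes [22] with one-time pads, and our attack follows this plan. Attacks are also known for particular kinds of sketches, such as standard cardinality sketches [2] and linear sketches [8, 13].

The closest results for arbitrary summaries are [9] and [17]. Kaplan, Mansour, Nissim and Stemmer [17] separate adaptive from oblivious streaming for a specially constructed problem, using the fact that the algorithm cannot store the queries. Dinur, Stemmer, Woodruff and Zhou [9] show, assuming one-way functions, that efficient mechanisms need the space of $\Omega(\sqrt Q)$ records. Their queries decrypt ciphertexts under extracted keys. We borrow the use of extractors from these two papers. The new difficulty is that a pattern can only test whether certain nodes are present.

## 2. MODELING ADAPTIVE MINING

The stream consists of at most $n$ graphs $G_1,G_2,\ldots$ on a domain of $N$ nodes. Each $G_i$ has a node set $V_i$ of size at most $\Delta\le N$, and maximum degree at most $b$, where $2\le b<\Delta$. A *pattern* is a nonempty node set. We recall the two measures of [1].

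**Definition 1.** *Let $n_\cap(P)$ be the number of graphs containing all nodes of $P$, and $n_\cup(P)$ the number containing at least one. The affinity is $A(P)=n_\cap(P)/n_\cup(P)$, with $0/0=0$. If $|P|\ge2$ and $n_\cap(P)>0$, the density $D(P)$ is the fraction of pairs in $P$ which are edges, averaged over the graphs containing $P$.*

Three parties are involved in the mining process.

**(1) Builder:** It maps the stream and a random string $R$ to a summary of at most $S$ bits.

**(2) Responder:** It receives the summary and $R$, and answers patterns one at a time. It may remember all earlier patterns and answers. Only $S$ is charged.

**(3) Miner:** It submits at most $Q$ patterns of at most $m$ nodes each, where $2\le m\le\Delta$. Each pattern may depend on the stream and on the earlier answers. The miner sees neither the summary nor $R$.

A builder and a responder together form a *scheme*. All parameters are known in advance.

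**Definition 2.** *A scheme is $\epsilon$-accurate if, for every stream and every miner, the following holds with probability at least $2/3$. Every submitted $P$ receives an estimate of $A(P)$ with additive error at most $\epsilon$. If $|P|\ge2$ and $A(P)\ge\epsilon$, it also receives such an estimate of $D(P)$.*

**Definition 3.** *A scheme with one-bit answers is a $\theta$-detector if, for every stream and every miner, the following holds with probability at least $2/3$. Every submitted $P$ with $A(P)\ge\theta$ is answered by 1, and every submitted $P$ with $A(P)=0$ is answered by 0.*

An $\epsilon$-accurate scheme tests the $(\theta,\gamma)$-significance of [1] with additive tolerance $\epsilon$, for any $\theta\ge2\epsilon$. A $(\theta/3)$-accurate scheme yields a $\theta$-detector. We write
$$\kappa=\min\{m,\sqrt Q,\sqrt\Delta\},\qquad \kappa_0=\min\{m,\sqrt Q\}.$$
We assume $0<\epsilon<1/2$. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(nNQ)$.

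## 3. PROBABILISTIC SUMMARIES

A row of a min-hash table assigns an independent uniform value to each graph. For each node it records the graph of least value containing that node. All nodes of $P$ record the same graph with probability $A(P)$. Given this event, that graph is uniform among those containing $P$ [1]. With $k$ rows, the first $O(\log(nk))$ bits of the values decide all comparisons, except with arbitrarily small constant probability. Two of our three bounds follow from known tools.

**Lemma 1.** *A table with $\tilde O(\kappa_0)$ rows estimates the affinities of all submitted patterns within $\epsilon$, with probability at least $0.9$ and in polynomial time.*

**Proof.** By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}m\log N)$ rows suffice for all patterns of size at most $m$. Next, Bassily et al. [3] give a polynomial-time mechanism which, from $\tilde O(\sqrt Q)$ independent samples, estimates the expectations of $Q$ adaptively chosen $[0,1]$-valued functions within $\epsilon$, with probability at least $0.9$. We apply it to the rows and the indicators of agreement, and use the smaller of the two tables. □

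### 3.1 Counting with Local Error

A pattern of high affinity may occur in a tiny fraction of the stream. Its error must therefore be small relative to its own counts. We first treat this difficulty abstractly.

Let $x_1,\ldots,x_n$ be records from a finite universe $\mathcal X$ with $|\mathcal X|\ge3$. For $q\subseteq\mathcal X$, let $f(q)$ be the number of indices $i$ with $x_i\in q$. Fix a cap $C\ge1$ and numbers $\alpha,\beta\in(0,1)$, and write $\langle z\rangle=\min\{z,C\}$.

**Problem 1.** *Each index is sampled independently with probability $p$. From the sampled records, estimate $\langle f(q)\rangle$ within $\alpha C$ for each of $Q$ adaptively chosen sets $q$, with total failure probability at most $\beta$.*

We use the parameters
$$L=\lfloor\log_2n\rfloor+1,\quad \delta=\frac{\alpha}{3L},\quad \Lambda=\ln(n|\mathcal X|),\quad H=\Big\lceil\frac{16\Lambda}{\delta^2}\Big\rceil,\quad \tau=L(Q+Hn),$$
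$$\ell=\ln\frac{7\tau}{\beta},\quad \lambda=1+\frac{8\ell}{\delta},\quad \sigma=6\lambda\sqrt{HL},\quad k=\Big\lceil\frac{2\sigma\ell}{\delta}\Big\rceil,\quad p=\min\{1,k/C\}.$$
Thus $k=O(\sqrt{\Lambda L}\,\ell^2/\delta^3)$. If $p=1$ the answers are exact, so we assume $pC=k$.

Every element of $\mathcal X$ has a *load*, which is initially zero. Its *level* is $\lfloor\text{load}/H\rfloor$. For each level $j<L$ the responder keeps weights $h_j(x)$, initially $1/|\mathcal X|$, which serve as guesses for the multiplicities. On query $q$ it handles the levels $j=0,\ldots,L-1$ in order, as follows.

1. Let $q_j$ be the set of elements of $q$ currently at level $j$, and let $h=\sum_{x\in q_j}h_j(x)$. Count the sampled records in $q_j$, add fresh Laplace noise of scale $\sigma$, and divide by $p$. Call the result $\tilde f$.
2. If $|\langle\tilde f\rangle-\langle h\rangle|\le2\delta C$, the outcome is *pass*. Set $e_j=\langle h\rangle$ and go to the next level.
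3. Otherwise the outcome is *up* if $\langle\tilde f\rangle>\langle h\rangle$, and *down* if not. Multiply $h_j$ on $q_j$ by $e^{\delta/2}$ or $e^{-\delta/2}$ respectively. Add one to the load of every element of $q_j$, and return to step 1.

The answer is $\langle\sum_je_j\rangle$. Each execution of step 1 is a *test*, and each execution of step 3 is an *update*. The responder gives up after $\tau$ tests. Elements at level $L$ are never tested, so no load ever exceeds $HL$. We call a test *accurate* if
$$|\tilde f-f(q_j)|\le\delta\max\{f(q_j),C\}.$$

Each level starts with fresh weights, so its updates are paid for by the records which reach it. This forces the number of records to halve from one level to the next.

**Lemma 2.** *If all tests are accurate, the responder does not give up, and every answer has error at most $\alpha C$.*

**Proof.** Consider a test, and write $f=f(q_j)$. Accuracy implies $|\langle\tilde f\rangle-\langle f\rangle|\le\delta C$. For $f>C$, this holds because $\tilde f\ge(1-\delta)C$.

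If the outcome is *up*, then $\langle f\rangle>\langle h\rangle+\delta C$. Hence $f-h>\delta C$ and $h<(1-\delta)C$. Together these give $f-h\ge\delta M$, where $M=\max\{f,h,C\}$. In the same way, *down* gives $h-f\ge\delta M$.

Define the potential
$$\Phi_j=\sum_{x\in\mathcal X}\Big(h_j(x)-f(\{x\})\ln\big(|\mathcal X|h_j(x)\big)\Big).$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, an update at level $j$ changes $\Phi_j$ by at most
$$-\frac\delta2|f-h|+\frac{\delta^2}{4}h\le-\frac{\delta^2}{4}M.$$

Let $n_j$ be the number of records which ever reach level $j$. Initially $\Phi_j=1$. An element which never reaches level $j$ contributes $1/|\mathcal X|$. Any other element $x$ contributes at least $-f(\{x\})\Lambda$, as one sees by minimizing over $h_j(x)$. Therefore
$$\sum_{\text{updates at level }j}\max\{f(q_j),1\}\le\frac{4(1+n_j\Lambda)}{\delta^2}\le\frac H2\max\{n_j,1\}.$$

A record which reaches level $j+1$ has taken part in $H$ of these updates. Hence $n_{j+1}\le n_j/2$, and so $n_L=0$. Each level has at most $Hn/2$ updates, so there are fewer than $\tau$ tests.

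Finally, levels only increase, and they are handled in increasing order. Thus every record in $q$ lies in exactly one of the $L$ sets which pass. For each of these sets, $|e_j-\langle f(q_j)\rangle|\le3\delta C$. Since $\langle\sum_j\langle f(q_j)\rangle\rangle=\langle f(q)\rangle$, the error is at most $3\delta LC=\alpha C$. □

It remains to show that the tests are accurate. By fixing its coins, we may assume that the miner is deterministic. The *transcript* $\omega$ is the sequence of test outcomes. It determines all queries, loads, weights and tested sets. Let $B_i$ indicate whether index $i$ is sampled.

**Lemma 3.** *Fix $i$ and the values of $B_1,\ldots,B_{i-1}$. Let $\mu_0$ and $\mu_1$ be the distributions of the transcript given $B_i=0$ and $B_i=1$. Then $\sum_\omega\mu_1(\omega)^\lambda\mu_0(\omega)^{1-\lambda}\le2$. The same holds with $\mu_0$ and $\mu_1$ exchanged.*

**Proof.** The function $(y,z)\mapsto y^\lambda z^{1-\lambda}$ is jointly convex, so it suffices to prove the bound with all indicators other than $B_i$ fixed. A test whose set omits $x_i$ then has the same outcome distribution in both cases.

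Consider a test whose set contains $x_i$. Given the earlier outcomes, let outcome $o$ have probability $p_o$ under $\mu_0$ and $p_o(1+y_o)$ under $\mu_1$. The count changes by one, so $|y_o|\le e^{1/\sigma}-1\le2/\sigma$. Also $\sum_op_oy_o=0$.

Let $v=p_{\rm up}+p_{\rm down}$ and $\xi=2\lambda/\sigma\le1/3$. We have $|p_{\rm pass}y_{\rm pass}|\le2v/\sigma$, and hence $\lambda^2\sum_op_oy_o^2\le2v\xi^2$. It follows that
$$\sum_op_o(1+y_o)^\lambda\le\sum_op_o(1+\lambda y_o+\lambda^2y_o^2)\le1+2v\xi^2.$$
Each factor $(1+y_o)^\lambda$ is at least $1-\xi\ge1/2$. Multiplying the *up* and *down* terms by $1-4\xi^2$ therefore makes the sum at most 1.

Consequently, the $\lambda$th power of the likelihood ratio, multiplied by $(1-4\xi^2)^{\text{load}(x_i)}$, is a supermartingale under $\mu_0$. The load is at most $HL$, and $4\xi^2HL=4/9$. The required sum is thus at most $(1-4\xi^2)^{-HL}\le2$. The argument is symmetric in $\mu_0$ and $\mu_1$. □

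**Lemma 4.** *All tests are accurate with probability at least $1-\beta$. Hence the procedure solves Problem 1.*

**Proof.** By Lemma 3 and Markov's inequality, the ratio $\mu_1(\omega)/\mu_0(\omega)$ lies outside $[e^{-\delta/8},e^{\delta/8}]$ with probability at most $4e^{-(\lambda-1)\delta/8}=4e^{-\ell}$. This holds under either distribution.

Put $p_i=\Pr[B_i=1\mid B_1,\ldots,B_{i-1},\omega]$. Let $\mathcal E$ be the event that $|p_i-p|\le\delta p/4$ for all $i$. By Bayes' rule, $\mathcal E$ fails with probability at most $4ne^{-\ell}$.

Now condition on $\omega$ and consider one test. Its index set $K=\{i:x_i\in q_j\}$ is fixed. Let $M=\max\{|K|,C\}$. Reveal $B_1,B_2,\ldots$ in order. For $|t|\le1$, the conditional expectation of $e^{t(B_i-p_i)}$ is at most $e^{t^2p_i}$. Hence
$$\mathbb E\Big[\exp\Big(t\sum_{i\in K}(B_i-p_i)-t^2\sum_{i\in K}p_i\Big)\Bigm|\omega\Big]\le1.$$

On $\mathcal E$ we have $\sum_{i\in K}p_i\le2pM$. Take $t=\pm\delta/16$. The probability that $\mathcal E$ holds and $|\sum_{i\in K}(B_i-p_i)|>\delta pM/4$ is then at most $2e^{-\delta^2pM/128}$. This is at most $2e^{-\ell}$, since $pM\ge k\ge128\ell/\delta^2$.

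On $\mathcal E$ we also have $|\sum_{i\in K}p_i-p|K||\le\delta pM/4$. Each Laplace variable exceeds $\sigma\ell\le\delta pM/2$ in absolute value with unconditional probability $e^{-\ell}$. The three errors add up to at most $\delta pM$. A union bound over at most $\tau$ tests gives failure probability at most $(4n+3\tau)e^{-\ell}\le\beta$. □

### 3.2 Extension to Graph Streams

A cap $C$ is needed only for nodes which occur at most $C$ times. Each such node appears in about $k$ sampled graphs or fewer. This is what keeps the summary small.

**Lemma 5.** *A one-pass summary of expected size $\tilde O(N\sqrt\Delta)$ estimates the affinities of all submitted patterns within $\epsilon$, with probability at least $0.9$.*

**Proof.** The builder counts the occurrences $n(v)$ of every node exactly. For each power of two $C\le4n/\epsilon$, it prepares an independent instance of Problem 1. The records are
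$$x_i=V_i\cap\{v:n(v)\le C\},$$
padded with empty records to a total of $n$. The universe consists of the node sets of size at most $\Delta$. We allow $2Q$ queries, set $\alpha=\epsilon^2/32$, and divide the failure probability $0.1$ equally among the instances. Since $\ln|\mathcal X|\le\Delta\ln(N+1)$, we have $k=\tilde O(\sqrt\Delta)$.

When $G_i$ is sampled for cap $C$, the builder appends $i$ to the list of every node of $G_i$ whose current count is at most $C$. Each list has expected length at most $pC\le k$. At the end, the lists and counts determine all nonempty sampled records. No query will contain the empty record.

Given $P$, let $n^*=\max_{v\in P}n(v)$. If $n^*=0$, answer zero. Otherwise use the cap with $2n^*/\epsilon\le C<4n^*/\epsilon$. Query the records which contain $P$, and then those which meet $P$. Their numbers are exactly $n_\cap(P)$ and $n_\cup(P)$. From the viewpoint of one instance, all other instances are part of the miner. Lemma 4 therefore gives estimates of $n_\cap(P)$ and $\langle n_\cup(P)\rangle$ with errors at most $\alpha C\le\epsilon n^*/8$. We answer with their ratio.

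Since $n_\cap(P)\le n^*\le\langle n_\cup(P)\rangle$, the answer is within $(\epsilon/4)/(1-\epsilon/8)\le\epsilon/2$ of $n_\cap(P)/\langle n_\cup(P)\rangle$. This quotient equals $A(P)$ unless $n_\cup(P)>C$. In that case both numbers lie in $[0,\epsilon/2]$. □

This responder remembers its updates and sums over $\mathcal X$, which may have $N^{\Theta(\Delta)}$ elements. Section 4.3 shows, under a cryptographic assumption, that no polynomial-time responder achieves the same summary size.

### 3.3 Determining Edge Densities

Densities can be handled for all patterns at once, by thinning the adjacency lists which are stored in [1].

**Lemma 6.** *A one-pass summary of expected size $\tilde O(Nb)$ estimates $D(P)$ within $\epsilon$ for all $P$ with $|P|\ge2$ and $A(P)\ge\epsilon$ simultaneously, with probability at least $0.9$. Each estimate takes polynomial time.*

**Proof.** If $|P|>1+b/\epsilon$, then $D(P)\le b/(|P|-1)<\epsilon$, and we answer zero.

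For each power of two $s$ with $2\le s\le1+b/\epsilon$, keep a min-hash table with $k_s=O(\epsilon^{-4}s\log N)$ rows. In each row, retain each edge of an arriving graph independently with probability $1/s$. An entry stores the retained edges at its node in the graph which it records. The expected number of words per node is $O(k_s(1+b/s))=\tilde O(b)$.

Let $s\le|P|<2s$ and $y=s/\binom{|P|}2\le2$. For a row, let $Y$ be $y$ times the number of retained edges inside $P$ if all nodes of $P$ record the same graph. Otherwise let $Y=0$. Then $\mathbb EY=A(P)D(P)$, and $\mathbb Ee^Y\le\exp((e^y-1)/y)<e^4$.

By Bernstein's inequality for subexponential variables, the row averages estimate $A(P)D(P)$ and $A(P)$ within $\epsilon^2/4$, except with probability $4e^{-\Omega(\epsilon^4k_s)}$. This permits a union bound over all $s$ and the at most $N^{2s}$ patterns for each. When $A(P)\ge\epsilon$, the ratio of the two averages is within $\epsilon$ of $D(P)$. □

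We now combine the affinity and density estimates.

**Theorem 1.** *There is an $\epsilon$-accurate scheme whose builder makes one pass and uses $\tilde O(N(b+\kappa))$ bits. There is also one with a polynomial-time responder whose builder makes one pass and uses $\tilde O(N(b+\kappa_0))$ bits.*

**Proof.** Use Lemma 1 or Lemma 5 for affinities, and Lemma 6 with independent coins for densities. For the affinity responder, the density answers are part of the miner's strategy.

The builder gives up if its memory bound is exceeded. The lists of Lemma 5 only grow, so Markov's inequality bounds their peak size. For Lemma 6, condition on the hash values and apply the Chernoff bound to the retained edges at each of the $n$ steps. With suitable constants, overflow and hash ties have total probability at most $0.1$. The total failure probability is at most $0.3$. □

## 4. LOWER BOUNDS

We now fix an arbitrary scheme. Its builder may read the stream any number of times. We assume $n\ge N$, because our streams have up to $N$ graphs.

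Let $u$ be a positive integer and $d=\lfloor\Delta/2\rfloor$, with $2u+d+1\le\Delta$. The stream consists of $\lfloor N/\Delta\rfloor$ independent blocks on disjoint node sets. A block has $2u$ graphs and three kinds of nodes:

- One *anchor* occurs in all its graphs.
- For each $i\le2u$, *selector* $i$ occurs in all its graphs except graph $i$.
- There are $d$ *data nodes*. Those in graph $i$ are given by an independent uniform vector $X_i\in\{0,1\}^d$.

Each graph is a path through its nodes, so its maximum degree is at most 2.

Let $J$ be a set of data nodes and $K$ a set of graphs from one block. The pattern $P(J,K)$ consists of the anchor, $J$, and the selectors of the graphs outside $K$. Then
$$A(P(J,K))=\frac{|\{i\in K:\text{graph }i\text{ contains }J\}|}{2u}.\tag{1}$$

### 4.1 Tracing the Stored Graphs

The miner will find the graphs on which the answers rely, and exclude them from later patterns. For this to work, a pattern must not reveal the contribution of a graph about which the summary knows little.

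**Definition 4.** *An $r$-local pad is a function $F:\{0,1\}^d\to\{0,1\}$, together with a set $J$ of at most $r$ coordinates, such that $F$ depends only on $J$ and $F(1,\ldots,1)=0$.*

Put
$$\theta=2^{-r-3},\qquad\zeta=2^{-r-7},\qquad T=3600u^2/\zeta,\qquad Z=60u/\zeta.$$
Let $(F_t,J_t)$, for $t\le T$, be random $r$-local pads chosen independently of everything else.

The miner chooses a uniform block and a uniform ordering of its graphs. The first $u$ graphs are *active*, and $i^*$ denotes the last active one. Initially all active graphs are *live* and have score zero. Round $t$ proceeds as follows.

1. Choose $p_t$ to be $0$, to be $1$, or to have density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$, each with probability $1/3$. For each active $i$, draw an independent bit $c_{ti}$ of mean $p_t$.
2. Submit $P(J_t,K_t)$, where $K_t=\{\text{live }i:c_{ti}\oplus F_t(X_i)=1\}$. Let $a_t$ be the answer.
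3. Add $a_t\phi_{ti}$ to the score of each live $i$. Here $\phi_{ti}=(c_{ti}-p_t)/\sqrt{p_t(1-p_t)}$, with $\phi_{ti}=0$ if $p_t\in\{0,1\}$. A graph whose score exceeds $Z$ is *removed* and is no longer live.

Let $W_0$ consist of the summary, $R$, the chosen block, the ordering, and the vectors of the active graphs other than $i^*$. Let $W$ consist of $W_0$ and the pads. Put $Y=(F_t(X_{i^*}))_{t\le T}$. The interaction is determined by $W$, $Y$ and the coins of step 1. We call it the *real game*. In the *ideal game*, $Y$ is replaced by independent uniform bits.

**Lemma 7.** *In the ideal game, $i^*$ is removed with probability at most $\zeta$. Suppose that the scheme is a $\theta$-detector, that $T\le Q$ and $2u+r+1\le m$, and that $u$ is sufficiently large in terms of $r$. Then in the real game, $i^*$ is removed with probability greater than $4\zeta$.*

**Proof.** In the ideal game, $c_{ti^*}\oplus Y_t$ is a fresh uniform bit. Given $W$, the earlier rounds and $p_t$, the answer $a_t$ is therefore independent of $c_{ti^*}$. The score of $i^*$ is a martingale whose increments have variance at most 1. By Kolmogorov's maximal inequality, it ever exceeds $Z$ with probability at most $T/Z^2=\zeta$.

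Suppose that the probability in the real game is at most $4\zeta$. Since $i^*$ is uniform among the active graphs, at most $4\zeta u$ graphs are removed in expectation. Hence more than $2^{-r}u/4$ are removed with probability at most $1/8$.

By the Chernoff bound, every $J_t$ is contained in at least $2^{-r}u/2$ active graphs, except with probability $T\exp(-2^{-r}u/8)\le1/8$. Call round $t$ *regular* if at least $2^{-r}u/4=2\theta u$ live graphs contain $J_t$. All rounds are then regular with probability at least $3/4$.

A graph containing $J_t$ has $F_t(X_i)=0$. By (1), the submitted pattern has affinity zero if $p_t=0$. It has affinity at least $\theta$ if $p_t=1$ and the round is regular.

Condition on the stream, $R$, the miner's initial choices and all earlier rounds. The answer $a_t$ is now a function of the live bits $c_{ti}$. Let $g_t(p)$ be its mean when $p_t=p$. Differentiation gives
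$$p(1-p)g_t'(p)=\mathbb E\Big[a_t\sum_{i\text{ live}}(c_{ti}-p)\Bigm|p_t=p\Big].$$
After averaging over $p_t$, the expected increase of the total score is
$$\frac1{3\pi}\int_0^1g_t'(p)\,dp=\frac{g_t(1)-g_t(0)}{3\pi}.\tag{2}$$

Both $g_t(0)$ and $g_t(1)$ are bits. Call the round *sound* if $g_t(0)=0$ and $g_t(1)=1$. A regular round which is not sound violates Definition 3 with conditional probability at least $1/3$.

Call round $t$ *counted* if rounds $1,\ldots,t$ are regular and no earlier answer violates Definition 3. This is decided before $p_t$ is drawn. The expected number of counted rounds is at least $(3/4-1/3)T\ge T/3$. At most one counted round has a violation, so at most 3 counted rounds are unsound in expectation. By (2), the expected total score after the last counted round is at least
$$\frac{T/3-6}{3\pi}>\frac{126u^2}{\zeta}.$$

On the other hand, the score of $i$ never exceeds $Z+\max_t|\phi_{ti}|$. Since $\mathbb E\phi_{ti}^2\le1$, we have $\mathbb E\max_t|\phi_{ti}|\le\sqrt T\le Z$. The expected total score is therefore at most $2uZ=120u^2/\zeta$. This is a contradiction. □

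### 4.2 Constructing the Pads

By Lemma 7, a detector distinguishes $Y$ from uniform bits. We show that a small summary cannot do so. Information is measured in bits.

**Lemma 8.** *The mutual information $\iota=I(X_{i^*};W_0)$ satisfies $S\ge\lfloor N/\Delta\rfloor\,u\,\iota$.*

**Proof.** The blocks are independent. Given $R$, the summary therefore carries on average at most $S/\lfloor N/\Delta\rfloor$ bits of information about the chosen block.

Expand this information by the chain rule along the random ordering. The $j$th term is $d$ minus the entropy of the $j$th vector, given the summary, $R$, the choice of block, the ordering and the earlier vectors. Conditioning reduces entropy and the ordering is uniform, so the terms are nondecreasing. The $u$th of these $2u$ nonnegative terms is $\iota$. Their sum is thus at least $u\iota$. □

For a tuple in $\{1,\ldots,d\}^r$, let $E(x)$ be the parity of the number of its entries $j$ with $x_j=0$. This is an $r$-local pad. Extraction from a few positions is familiar from bounded-storage cryptography [23] and hidden matching problems [10]. We give an elementary proof of the version which we need.

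**Lemma 9.** *Let $E_1,\ldots,E_w$ come from independent uniform $r$-tuples. Let $0<\rho\le1$ and $1\le w\le\rho^2d/8$. Given $W_0$ and the tuples, the expected total variation distance of $(E_t(X_{i^*}))_{t\le w}$ from uniform is at most*
$$\frac{8(\iota+1)}{\rho^2d}+w\rho^{r/2}+(2/e)^w.$$

**Proof.** Let $\mu$ be the distribution of $X_{i^*}$ given $W_0$, and put $s=\rho^2d/8$. The variable $\log_2(2^d\mu(X_{i^*}))$ has mean $\iota$. Its negative part has mean less than 1, because $y\log_2(1/y)<1$ on $(0,1]$. By Markov's inequality, the points with $\mu(x)>2^{s-d}$ have expected mass at most $(\iota+1)/s$. Delete them, and call the remaining measure $\nu$.

Let $\nu'\le\nu$ be a nonnegative measure of mass $M$. For a fresh tuple, put $\chi=\sum_x\nu'(x)(-1)^{E(x)}$. With $\operatorname{dist}$ denoting Hamming distance,
$$\mathbb E\chi^2=\sum_{x,x'}\nu'(x)\nu'(x')\Big(1-\frac{2\operatorname{dist}(x,x')}d\Big)^r\le M^2\rho^r+2^{s+1}e^{-\rho^2d/2}.$$
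Indeed, for fixed $x$, Hoeffding's inequality shows that the bracket exceeds $\rho$ in absolute value for at most $2^{d+1}e^{-\rho^2d/2}$ points $x'$. Hence $\mathbb E|\chi|\le M\rho^{r/2}+2^se^{-2s}$.

Now replace the $w$ parities by uniform bits one at a time, starting from the last. Replacing the $t$th parity changes the image of $\nu$ by $\sum|\chi|$ in $\ell_1$ norm. The sum runs over the $2^{t-1}$ parts into which the earlier parities divide $\nu$. These parts are independent of the $t$th tuple, and their masses sum to at most 1.

The expected total change is therefore at most $w\rho^{r/2}+2^{w+s}e^{-2s}$. Since $w\le s$, the last term is at most $(2/e)^w$. Adding the deleted mass completes the proof. □

**Theorem 2.** *For every $\eta\in(0,1)$ there is a $\theta>0$ such that, for $n\ge N$ and all sufficiently large $\kappa$, every $\theta$-detector has $S=\Omega(N\kappa^{1-\eta})$. For $n\ge N$, every $(\theta/3)$-accurate scheme has $S=\Omega(N(b+\kappa^{1-\eta}))$. The constants depend only on $\eta$.*

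**Proof.** Take
$$r=\lceil16/\eta\rceil,\qquad u=\lfloor\kappa^{1-\eta/2}\rfloor,\qquad\rho=\kappa^{-\eta/4},$$
and use the pads $F_t=E_t$ with $w=T=O(\kappa^{2-\eta})$. For large $\kappa$ we have $T\le Q$, $2u+r+1\le m$ and $2u+d+1\le\Delta$. We also have $w\le\rho^2d/8$, because $\rho^2d=\Omega(\kappa^{2-\eta/2})$.

By Lemma 7, the distance in Lemma 9 exceeds $3\zeta$. Since $\rho^{r/2}\le\kappa^{-2}$, the bound of Lemma 9 is $8\iota/(\rho^2d)+o(1)$. Hence $\iota\ge\zeta\rho^2d/8$, and Lemma 8 gives
$$S=\Omega\Big(\frac N\Delta\cdot\kappa^{1-\eta/2}\cdot\kappa^{-\eta/2}\Delta\Big)=\Omega(N\kappa^{1-\eta}).$$

For the term $b$, take $\lfloor N/(b+1)\rfloor$ node-disjoint graphs. Each is a star with $b$ leaves, together with a uniformly random graph on the leaves. A pair of leaves has affinity 1, and its density tells whether it is an edge. An accurate scheme thus recovers any one of $\Omega(Nb)$ independent bits with probability at least $2/3$. Fano's inequality gives $S=\Omega(Nb)$. This also proves the second statement when $\kappa$ is bounded. □

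### 4.3 Polynomial-Time Responders

The attack stops at $u\approx\sqrt\Delta$ because it uses about $u^2$ pad bits from a graph with only $d$ random bits. Against an efficient responder, the pads can be stretched. They must remain local, so we use the following standard assumption. It is based on candidates such as that of Goldreich [12], and is used for example in [16].

**Assumption 1.** *For some constant $c>0$ and all large $w$, there is a map from $w$ bits to $\lceil w^{1+c}\rceil$ bits, each output bit of which depends on $O(1)$ input bits. Polynomial-size circuits distinguish its output on a uniform input from uniform bits only with advantage $o(1)$.*

Composing these maps a constant number of times gives a generator $\Gamma$ with $w^9$ output bits. Each output bit $\Gamma_t$ depends on at most a constant number $r_1$ of input bits. A responder is *polynomial-time* if it is a probabilistic algorithm which computes its $t$th answer in time polynomial in $N$, $t$ and the length of the stream. The builder is still unrestricted.

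**Theorem 3.** *Under Assumption 1, for every $\eta\in(0,1)$ there is a $\theta>0$ with the following property. If $n\ge N$ and $N\le\Delta^{O(1)}$, every $\theta$-detector with a polynomial-time responder has $S=\Omega(N\kappa_0^{1-\eta})$ for all sufficiently large $\kappa_0$.*

**Proof.** Let $r_0=\lceil16/\eta\rceil$ and $r=r_0r_1$, and define $\theta$ and $\zeta$ from $r$ as before. This $\theta$ is no larger than that of Theorem 2, which therefore covers the case $\kappa_0\le\sqrt\Delta$. Otherwise $\sqrt\Delta<\kappa_0\le\Delta$, and we take
$$u=\lfloor\kappa_0^{1-\eta/2}\rfloor,\qquad\rho=\kappa_0^{-\eta/4},\qquad w=\lfloor\Delta^{1/4}\rfloor.$$
For large $\kappa_0$, the size conditions of the construction and of Lemma 7 hold. We also have $T\le w^9$ and $w\le\rho^2d/8$.

Draw $E_1,\ldots,E_w$ from uniform $r_0$-tuples, and set
$$F_t(x)=\Gamma_t(E_1(x),\ldots,E_w(x))\oplus\Gamma_t(0,\ldots,0).$$
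These are $r$-local pads.

Suppose that $\iota<\zeta\rho^2d/8$ for arbitrarily large $\kappa_0$. We have $w\rho^{r_0/2}\le w\kappa_0^{-2}=o(1)$. By Lemma 9, the seed $(E_t(X_{i^*}))_{t\le w}$ is then within $2\zeta$ of being uniform and independent of $W$. By Lemma 7, the removal of $i^*$ distinguishes two games with advantage greater than $\zeta$. In one, $Y$ is generated from a uniform seed. In the other, $Y$ is uniform.

In both games $Y$ is independent of $W$ and of the miner's remaining coins. We fix these so as to retain the advantage. The game then becomes a circuit with input $Y$, which runs the responder $T$ times and compares scores with $Z$. Each comparison is a linear threshold function of the answer bits. Such a function has integer weights of polynomial bit length [20]. The circuit thus has size $\Delta^{O(1)}=w^{O(1)}$. After XOR with a fixed string, it distinguishes the output of $\Gamma$ from uniform with constant advantage, contrary to Assumption 1.

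Hence $\iota\ge\zeta\rho^2d/8$, and Lemma 8 gives $S=\Omega(N\kappa_0^{1-\eta})$. □

The same results apply to the classical problem of itemset frequencies.

**Corollary 1.** *Consider databases of at most $N^c$ transactions over $N$ items, and $N^c$ adaptive frequency queries, where $c\ge2$ is fixed. For every $\eta>0$ there is a constant additive error at which the optimal summary size lies between $\Omega(N^{3/2-\eta})$ and $\tilde O(N^{3/2})$ bits. Under Assumption 1, the error can be chosen so that the optimal size for polynomial-time responders lies between $\Omega(N^{2-\eta})$ and $\tilde O(N^2)$ bits.*

**Proof.** Adding a common item to all transactions and queries turns frequencies into affinities, so Lemmas 1 and 5 give the upper bounds. With $m=\Delta=N$, the hard stream has a single block, and the affinities in (1) are frequencies. The proofs of Theorems 2 and 3 then give the lower bounds. □

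## 5. CONCLUSIONS

At small constant error, adaptive mining of affinities and densities needs about $b+\min\{m,\sqrt Q,\sqrt\Delta\}$ bits per node, and a summary of this size can be built in one pass. Under Assumption 1 and for $N\le\Delta^{O(1)}$, polynomial-time answering raises this to about $b+\min\{m,\sqrt Q\}$, which min-hash tables achieve.

Three questions remain. Our exponents meet only as $\theta$ tends to zero, and the exact exponent for a fixed $\theta$ is open. We do not know whether the $\sqrt\Delta$ bound survives when the responder's working memory is also charged. Finally, our attack uses knowledge of the stream, and smaller summaries may suffice for a known miner which learns about the stream only through the answers.
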